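# SHAP Explanations under Markovian Distributions in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional SHAP score is hard to compute under most models of feature dependence. Markovian distributions are an exception: Marzouk and de la Higuera (2024) proved that the score of a weighted automaton is then computable in polynomial time. In this article, we determine the degree of this polynomial in the length $n$ of the explained sequence. We give a randomized algorithm that computes all $n$ scores to accuracy $\varepsilon$ in time $n\cdot\mathrm{polylog}(n/\varepsilon)$ for every fixed alphabet, with polynomial dependence on the automaton and no mixing assumption. For time-homogeneous chains, the dependence on the alphabet is polynomial too. For general chains and inverse-polynomial accuracy, there is a threshold. Time $n^{1+o(1)}$ suffices for alphabets of size $o(\log n)$, whereas for alphabets of size $\omega(\log n)$ near-quadratic time suffices and, under the Strong Exponential Time Hypothesis, is necessary. Approximation cannot be avoided, since one exact score may have $\Omega(n^2/\log n)$ bits. The algorithm also applies to disjoint DNFs and decision trees.

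## 1. Introduction

The SHAP score (Lundberg & Lee, 2017) attributes a prediction to the input features by averaging conditional expectations of the model over all coalitions of features. When features are independent, it is computable in polynomial time for decision trees and for deterministic decomposable circuits (Van den Broeck et al., 2021; Arenas et al., 2023). It is already hard under naive Bayes and empirical distributions (Van den Broeck et al., 2021).

Marzouk & de la Higuera (2024) found a tractable case with dependent features. Their main theorem states that the SHAP score of a weighted automaton (WA) under a Markovian distribution is computable in polynomial time. Their algorithm evaluates a product automaton for each position and each coalition size. This automaton records the current position, the number of masked symbols and the last unmasked position, so it has on the order of $n^3$ reachable states for a sequence of length $n$.

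Later algorithms for related models concern other value functions. Marzouk et al. (2025a) treat interventional and baseline SHAP under hidden Markov models, where conditional SHAP is #P-hard. Marzouk et al. (2025b) place interventional SHAP for tensor trains in $\mathrm{NC}^2$. Heidari & Rabusseau (2026) obtain all Shapley values of a game given as a tensor network from $O(n)$ contractions, and Mohammadi et al. (2026) use quadrature for scalar product games. General-purpose sampling (Castro et al., 2009) makes on the order of $\varepsilon^{-2}$ passes over the sequence. The mean of the $n$ scores of a bounded model is $O(1/n)$, and at that accuracy sampling takes cubic time.

This leaves open whether explaining a long sequence must cost much more than reading it. To our knowledge, neither a subquadratic algorithm nor a superlinear lower bound was known in the Markovian setting. We prove the following.

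1. All $n$ scores of a WA can be computed to high precision in time near-linear in $n$ if the chain is time-homogeneous or the alphabet is fixed. Time $n^{1+o(1)}$ suffices for alphabets of size $o(\log n)$, and near-quadratic time always suffices (Section 3).
2. These exponents are optimal. Under the Strong Exponential Time Hypothesis, a single score of a one-state automaton requires time $n^{2-o(1)}$ for alphabets of size $\omega(\log n)$. Unconditionally, an exact score can be too long to write down in time $n^{2-\Omega(1)}$ (Section 4).
3. All scores of a disjoint DNF with $M$ clauses, or of a decision tree with $M$ leaves, can be computed to high precision in time near-linear in $nM$ (Section 5).

The main new tool is Lemma 3.6. After a signed reweighting, a sum over all coalitions can be restricted, with exponentially small error, to coalitions that regularly meet a sparse random set of checkpoints. Routing paths through random vertices goes back to Ullman & Yannakakis (1991), and rescaled sampling inside matrix products to Drineas et al. (2006). Our use of signs is similar in spirit to error reduction for weighted pseudorandom generators (Cohen et al., 2021). We also use the integral formula of Owen (1972), the differentiation theorem of Baur & Strassen (1983), multidimensional divide-and-conquer (Bentley, 1980) and polynomial expansions of kernels (see Alman et al., 2020). The conditional lower bound follows the approach taken for kernel problems by Backurs et al. (2017).

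## 2. Background

We write $[n]=\{1,\dots,n\}$ and $I_S$ for the indicator function of a set $S$. Throughout, $\Sigma$ is an alphabet of size $q$, the sequence to explain is $w\in\Sigma^n$ with $n\ge2$, and $\varepsilon\in(0,1/2)$ is the accuracy. We set
$$\lambda=\lceil C_0\log(n/\varepsilon)\rceil,\qquad h=4\lambda,\qquad \eta=ne^{-\lambda/2},$$
where $C_0$ is a sufficiently large absolute constant. In particular, $\eta\le1/2$.

• **Markovian distributions.** A Markovian distribution $P$ is the law of a sequence $X\in\Sigma^n$ with
$$\Pr[X=x]=P_{init}(x_1)\prod_{t=1}^{n-1}P_t(x_{t+1}\mid x_t).$$
The parameters are part of the input. As in Marzouk & de la Higuera (2024), they are positive and may depend on $t$. We call $P$ *homogeneous* if $P_1=\dots=P_{n-1}$. This puts no condition on $P_{init}$.

• **Circuits.** A circuit has inputs, constants, and binary gates $+$ and $\times$. It is *linear* if each multiplication has a constant argument. By reverse-mode differentiation, the gradient of a single-output circuit of size $s$ can be evaluated with $O(s)$ operations (Baur & Strassen, 1983).

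• **Cost.** An *operation* is an arithmetic operation, a comparison, an evaluation of $\lfloor\log_2(\cdot)\rfloor$, or the draw of a random bit. Complex roots of unity are available, so polynomials of degree $d$ are multiplied in $O(d\log d)$ operations by the fast Fourier transform (FFT). We also give bounds in bit operations on a random access machine.

### 2.1 Weighted automata

A WA of size $m$ consists of vectors $\alpha,\beta\in\mathbb R^m$ and matrices $A_\sigma\in\mathbb R^{m\times m}$ for $\sigma\in\Sigma$. We allow the matrices to depend on the position, so the model computes
$$f(x)=\alpha^TA_{1,x_1}\cdots A_{n,x_n}\beta .$$
Let $\|f\|=\max_{x\in\Sigma^n}|f(x)|$. Our algorithm does not need to know this number.

An instance is *$\tau$-bounded* if two conditions hold. First, all parameters of $A$ and $P$ are fractions whose numerators and denominators are at most $2^\tau$ in absolute value. Second, the entries of all products $A_{s,x_s}\cdots A_{t,x_t}$ are at most $2^\tau$ in absolute value. The second condition is automatic for deterministic finite automata, probabilistic automata, and matrices of spectral norm at most one.

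### 2.2 The SHAP score

For $S\subseteq[n]$, let $V(S)=\mathbb E[f(X)\mid X_S=w_S]$. The score of position $i$ is
$$\mathrm{SHAP}_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(V(S\cup\{i\})-V(S)\big).\tag{1}$$
Equivalently, it is the mean of $V(S\cup\{i\})-V(S)$ when $S$ is the set of predecessors of $i$ in a uniformly random ordering of $[n]$.

• **Problem:** ALL-SHAP(WA, MARKOV)
**Instance:** a WA $A$, a sequence $w$, a Markovian distribution $P$, and $\varepsilon$.
**Output:** numbers $\phi_1,\dots,\phi_n$ with $|\phi_i-\mathrm{SHAP}_i|\le\varepsilon\|f\|$ for all $i$.

## 3. The problem ALL-SHAP(WA, MARKOV) in near-linear time

**Theorem 3.1.** *A randomized algorithm solves* ALL-SHAP(WA, MARKOV) *with probability at least $1-\varepsilon$, using*

- *(a) $n\cdot\mathrm{poly}(m,q,\lambda)$ operations if $P$ is homogeneous;*
- *(b) $n\cdot(2+\lambda/q)^{O(q)}\,\mathrm{poly}(m,\lambda)$ operations for arbitrary $P$;*
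- *(c) $n^2\cdot\mathrm{poly}(m,q,\lambda)$ operations for arbitrary $P$,*

*where $\lambda=\Theta(\log(n/\varepsilon))$. On $\tau$-bounded instances, the same bounds multiplied by $\mathrm{poly}(\tau)$ hold for bit operations, with error at most $\varepsilon(1+\|f\|)$.*

For a fixed alphabet, (b) is $n\cdot\mathrm{poly}(m,\log(n/\varepsilon))$. For $q=o(\log n)$ and $\varepsilon=n^{-O(1)}$, we have $q\log(2+\lambda/q)=o(\log n)$, so (b) is $n^{1+o(1)}\mathrm{poly}(m)$.

The proof has three steps.

1. *A decomposition of the score.* We write $V(S)$ as a product of matrices, one for each gap of $S$. We write the score as a sum of $2\lambda$ integrals over the density of $S$.
2. *Multiplication by gap matrices.* We show how to multiply a vector quickly by the array of these matrices. Only this step distinguishes (a), (b) and (c).
3. *From multiplications to scores.* We obtain all scores at the cost of $\mathrm{poly}(m,\lambda)$ such multiplications. We first restrict the coalitions by random checkpoints (Step 3.a), and then compute the restricted sum by a small circuit (Step 3.b).

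The statement on bit operations is proved in Appendix B.

### 3.1 Step 1: A decomposition of the score

For $1\le s<t\le n$, define the *gap matrix*
$$K_{s,t}=\mathbb E\big[A_{s+1,X_{s+1}}\cdots A_{t,X_t}\mid X_s=w_s,\ X_t=w_t\big].$$
At the boundary, put $K_{0,n+1}=\mathbb E f(X)$ and, for $s,t\in[n]$,
$$K_{0,t}=\mathbb E[\alpha^TA_{1,X_1}\cdots A_{t,X_t}\mid X_t=w_t],\qquad K_{s,n+1}=\mathbb E[A_{s+1,X_{s+1}}\cdots A_{n,X_n}\beta\mid X_s=w_s].$$

The next lemma is a matrix form of the factorization of $\Pr[X_S=w_S]$ used by Marzouk & de la Higuera (2024).

**Lemma 3.2.** *For $S=\{s_1<\dots<s_k\}$, we have $V(S)=K_{0,s_1}K_{s_1,s_2}\cdots K_{s_k,n+1}$.*

*Proof.* Given $X_S=w_S$, the segments into which $S$ cuts $X$ are independent, and the law of each depends only on the observations at its ends. The expectation of a product of independent matrices is the product of their expectations. ∎

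Let $M_t$ be the $qm\times qm$ matrix whose $(\sigma,\sigma')$ block is $P_{t-1}(\sigma'\mid\sigma)A_{t,\sigma'}$. For $1\le s<t\le n$, let $N_{s,t}$ be the $(w_s,w_t)$ block of $M_{s+1}\cdots M_t$. Then
$$K_{s,t}=N_{s,t}/D_{s,t},\qquad D_{s,t}=\Pr[X_t=w_t\mid X_s=w_s].\tag{2}$$
A forward and a backward pass through the matrices $M_t$ and $P_t$ give all boundary matrices in $n\cdot\mathrm{poly}(m,q)$ operations.

Let $\mu_p$ be the law of a random set containing each position independently with probability $p$, and put
$$g_i(p)=\sum_{S\subseteq[n]}\mu_p(S)V(S)\big(I_S(i)-p\big).$$
For each $j\in[\lambda]$ we define two *ranges*: the interval $[2^{-j-1},2^{-j}]$, with *rate* $\rho=2^{-j}$, and its image under $p\mapsto1-p$, with rate $\rho=1$. Every $p$ in a range satisfies $\rho/2\le p\le\rho$. To a range $J$ of index $j$ we attach the polynomial
$$\omega_J(p)=2^j\sum_{k=0}^{\lambda-1}\big(1-2^jp(1-p)\big)^k .$$

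**Lemma 3.3.** *Each $\omega_J$ is nonnegative on $J$ and satisfies $\int_J\omega_J\le2$. Moreover,*
$$\Big|\mathrm{SHAP}_i-\sum_J\int_J\omega_J(p)g_i(p)\,dp\Big|\le4(3/4)^\lambda\|f\|.$$

*Proof.* Pairing $S$ with $S\cup\{i\}$ gives
$$\frac{g_i(p)}{p(1-p)}=\sum_{S\not\ni i}p^{|S|}(1-p)^{n-1-|S|}\big(V(S\cup\{i\})-V(S)\big).$$
This is at most $2\|f\|$ in absolute value. By the beta integral, its integral over $[0,1]$ is (1); this is Owen's formula.

On $J$ we have $1/4\le2^jp(1-p)\le1$, hence $1-(3/4)^\lambda\le p(1-p)\omega_J(p)\le1$. Thus $0\le\omega_J\le2^{j+2}$ on an interval of length $2^{-j-1}$. The ranges have disjoint interiors and cover $[0,1]$ except for a set of length $2^{-\lambda}$. The error is therefore at most $2\|f\|\big((3/4)^\lambda+2^{-\lambda}\big)$. ∎

### 3.2 Step 2: Multiplication by gap matrices

**Definition 3.4.** A *multiplier* for an interval $B\subseteq[n]$ is a linear circuit that maps row vectors $(x_s)_{s\in B}$ of dimension $m$ to
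$$\Big(\sum_{s\in B,\ s<t}\kappa_{s,t}\,x_sK_{s,t}\Big)_{t\in B},$$
for some fixed real numbers $\kappa_{s,t}$ with $|\kappa_{s,t}-1|\le2^{-\lambda}$.

**Lemma 3.5.** *A multiplier for any interval $B$ can be built deterministically in $\Gamma|B|$ operations, where*

- *(a) $\Gamma=\mathrm{poly}(m,q,\log n)$ if $P$ is homogeneous;*
- *(b) $\Gamma=(2+\lambda/q)^{O(q)}\,\mathrm{poly}(m,\lambda)$ for arbitrary $P$;*
- *(c) $\Gamma=n\cdot\mathrm{poly}(m,q)$ for arbitrary $P$.*

*In cases (a) and (c), all $\kappa_{s,t}$ equal $1$.*

The proof is in Appendix A.

### 3.3 Step 3: From multiplications to scores

By Lemma 3.2, about $k$ multiplications suffice to sum $V(S)$ over coalitions of size $k$. This is too slow, as typical coalitions have size $\Theta(n)$. We therefore cut $[n]$ into blocks in which a typical coalition has $\Theta(\lambda)$ elements. The difficulty is to join the blocks, since a coalition may enter and leave a long block at any of its positions. Checkpoints provide a small interface between them.

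#### 3.3.1 Step 3.a: Random checkpoints

Fix a range $J$ with rate $\rho$, and let $\ell=\lambda/\rho$, an integer.

Suppose first that $\ell\le n$. Partition $[n]$ into consecutive *blocks* $B_1,\dots,B_r$ of sizes between $\ell$ and $2\ell$. Make each position $t$ a *checkpoint* independently with probability $\rho$. Put $\xi_t=1/\rho$ at checkpoints and $\xi_t=0$ elsewhere. Writing $S_b=S\cap B_b$, define
$$W(S)=\prod_{b=1}^rW_b(S_b),\qquad W_b(U)=\begin{cases}1-\prod_{t\in U}(1-\xi_t)&\text{if }|U|\le h,\\0&\text{otherwise.}\end{cases}$$
Thus $W(S)=0$ unless $S$ contains a checkpoint in every block.

If $\ell>n$, we use the single block $B_1=[n]$ and no checkpoints. We then set $W(S)=1$ for $|S|\le h$ and $W(S)=0$ otherwise.

Below, $\|\cdot\|_2$ is the root mean square over the choice of checkpoints.

**Lemma 3.6.** *Let $p\in J$, and let $\varphi$ be a function from coalitions to $[-1,1]$ that does not depend on the checkpoints. Then*
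$$\Big\|\sum_S\mu_p(S)\varphi(S)\big(W(S)-1\big)\Big\|_2\le4\sqrt\eta .$$
*The same holds if $[n]$ is replaced by a union of blocks, and $W$ by the product over these blocks.*

*Proof.* Every block satisfies $p|B_b|\le2\lambda$. Markov's inequality applied to $2^{|S_b|}$ gives
$$\mu_p(|S_b|>h)\le2^{-h}(1+p)^{|B_b|}\le2^{-4\lambda}e^{2\lambda}\le e^{-\lambda/2}.\tag{3}$$
This settles the case $\ell>n$.

If $\ell\le n$, we also have $p|B_b|\ge\lambda/2$, so $\mu_p(S_b=\emptyset)\le e^{-\lambda/2}$. Call $S$ *regular* if $1\le|S_b|\le h$ for all $b$. The other coalitions have $W(S)=0$ and total mass at most $2\eta$, so they contribute at most $2\eta$ in absolute value.

The variables $1-\xi_t$ are independent, with mean $0$ and variance $v=1/\rho-1$. Hence the products $\prod_{t\in U}(1-\xi_t)$ are orthogonal for distinct sets $U$, and have second moment $v^{|U|}$. For regular $S$ and $S'$, it follows that $\mathbb E W(S)=1$ and
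$$\mathbb E\big[(W(S)-1)(W(S')-1)\big]=\prod_b\Big(1+\mathbf 1[S_b=S'_b]\,v^{|S_b|}\Big)-1 .$$
The right side is nonnegative for every pair $S,S'$, regular or not (with $v^0=1$). So the second moment of the regular part is at most the $\mu_p\otimes\mu_p$-average of the right side over all pairs. That average equals
$$\prod_b\Big(1+\big((1-p)^2+p^2v\big)^{|B_b|}\Big)-1 .$$
Since $p\le\rho$, we have $(1-p)^2+p^2v=1-2p+p^2/\rho\le1-p$. The last display is therefore at most $(1+e^{-\lambda/2})^n-1\le2\eta$. Finally, $2\eta+\sqrt{2\eta}\le4\sqrt\eta$. ∎

#### 3.3.2 Step 3.b: A small circuit for the reweighted sum

Build a multiplier for each block and for each union of two consecutive blocks. For $s<t$ in the same block, take $\kappa_{s,t}$ from the multiplier of that block. For $s<t$ in consecutive blocks, take it from the multiplier of their union. For all other pairs, including boundary pairs, put $\kappa_{s,t}=1$.

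Let $\tilde K_{s,t}=\kappa_{s,t}K_{s,t}$, and let $\tilde V(S)$ be the product in Lemma 3.2 with $\tilde K$ in place of $K$. It does not depend on the checkpoints. Because the $\kappa_{s,t}$ are scalars,
$$|\tilde V(S)-V(S)|\le\big((1+2^{-\lambda})^n-1\big)|V(S)|\le2\eta\|f\|,\qquad|\tilde V(S)|\le2\|f\|.\tag{4}$$
With variables $y=(y_1,\dots,y_n)$, define
$$H_J(p,y)=\sum_S\mu_p(S)W(S)\tilde V(S)\prod_{t\in S}y_t .$$

**Lemma 3.7.** *Suppose that no block has more than $h$ checkpoints. Then circuits with input $y$ that compute $\int_J\omega_J(p)H_J(p,y)\,dp$ and $\int_Jp\,\omega_J(p)H_J(p,y)\,dp$ can be built in $n\Gamma\cdot\mathrm{poly}(m,q,\lambda)$ operations.*

*Proof.* Put $B_0=\{0\}$, $B_{r+1}=\{n+1\}$ and $y_{n+1}=1$. We use two families of matrices whose entries are themselves matrices:

- $Z_b$ is indexed by $B_b\times B_b$. Its $(s,t)$ entry is $y_t\tilde K_{s,t}$ if $s<t$, and zero otherwise.
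- $Y_b$ is indexed by $B_{b-1}\times B_b$. Its $(s,t)$ entry is $y_t\tilde K_{s,t}$.

A row vector is multiplied by $Z_b$ with one use of a multiplier, followed by a scaling by the $y_t$. The same holds for $Y_b$, using the multiplier of $B_{b-1}\cup B_b$ with zero input on $B_b$. The exceptions $Y_1$ and $Y_{r+1}$ are a row and a column that are known explicitly.

Let $\pi_b(k)=p^k(1-p)^{|B_b|-k}$ for $k\le\min(h,|B_b|)$, and $\pi_b(k)=0$ for larger $k$. If $\ell>n$, then
$$H_J=\pi_1(0)K_{0,n+1}+\sum_{k=1}^h\pi_1(k)\,Y_1Z_1^{k-1}Y_2,\tag{5}$$
which needs at most $h$ uses of a multiplier.

*A factorization through the checkpoints.* Now let $\ell\le n$. Let $\Xi_b$ be the diagonal matrix that multiplies the $m$ coordinates of position $t\in B_b$ by $\xi_t$, and set
$$T_b=\sum_{0\le a,a'<h}\pi_b(a+a'+1)\,\big((\mathrm{Id}-\Xi_b)Z_b\big)^a\,\Xi_b\,Z_b^{a'}.$$
For $t_1<\dots<t_k$ we have the telescoping identity
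$$1-\prod_{j=1}^k(1-\xi_{t_j})=\sum_{a=0}^{k-1}(1-\xi_{t_1})\cdots(1-\xi_{t_a})\,\xi_{t_{a+1}}.$$
Hence the $(s,t)$ entry of $T_b$ is the sum, over all $U=\{t_1<\dots<t_k\}\subseteq B_b$ with $t_1=s$ and $t_k=t$, of
$$p^k(1-p)^{|B_b|-k}\,W_b(U)\prod_{j=2}^ky_{t_j}\tilde K_{t_{j-1},t_j}.$$
Since $W_b(\emptyset)=0$, this gives $H_J=Y_1T_1Y_2\cdots T_rY_{r+1}$.

Write $\Xi_b=\rho^{-1}E_bE_b^T$, where $E_b$ consists of the at most $hm$ columns of the identity that belong to checkpoints. Then $T_b=L_bC_bR_b$, where

- $L_b$ places the matrices $((\mathrm{Id}-\Xi_b)Z_b)^aE_b$, $0\le a<h$, side by side;
- $R_b$ stacks the matrices $E_b^TZ_b^{a'}$, $0\le a'<h$;
- $C_b$ has $(a,a')$ entry $\rho^{-1}\pi_b(a+a'+1)\,\mathrm{Id}$.

With $R_0=L_{r+1}=1$ and $G_b=R_{b-1}Y_bL_b$, we obtain
$$H_J(p,y)=G_1(y)\,C_1(p)\,G_2(y)\cdots C_r(p)\,G_{r+1}(y).\tag{6}$$
Every factor has at most $h^2m$ rows and columns, however long the blocks are.

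To compute $G_b$, first obtain the rows of $R_{b-1}$ by repeated multiplication by $Z_{b-1}$. Multiply each of them by $Y_b$, and then repeatedly by $(\mathrm{Id}-\Xi_b)Z_b$, reading the checkpoint coordinates each time. This uses $O(h^3m)$ copies of multipliers on $B_{b-1}$, $B_b$ and their union, of which $O(h)$ are in series. The total cost over all $b$ is $n\Gamma\cdot\mathrm{poly}(m,\lambda)$.

*Multiplication and integration.* Let $J=[p_0,p_1]$. We represent a polynomial $u(p)$ by its coefficients $u_k=u_{-k}$ as a Laurent polynomial in $\zeta$, under the substitution
$$p=p_0+(p_1-p_0)(2+\zeta+\zeta^{-1})/4.\tag{7}$$
The unit circle is mapped onto $J$. Putting $\zeta=e^{\mathrm i\vartheta}$ gives
$$\int_Ju(p)\,dp=\frac{p_1-p_0}2\sum_ku_k\int_0^\pi\cos(k\vartheta)\sin\vartheta\,d\vartheta=(p_1-p_0)\sum_{k\text{ even}}\frac{u_k}{1-k^2}.\tag{8}$$

Compute the $\pi_b(k)$ by repeated squaring. Multiply the factors of (6) along a balanced binary tree, using the FFT. The degrees in $p$ on each level of the tree sum to at most $n$, so this costs $n\cdot\mathrm{poly}(m,\lambda)$ operations. Finally, multiply (5) or (6) by $\omega_J$ or by $p\,\omega_J$, and apply (8). ∎

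*Proof of Theorem 3.1 (operation counts).* Draw the checkpoints for each of the $2\lambda$ ranges, and give up if some block has more than $h$ of them. By (3) with $p=\rho$, this has probability at most $2\lambda\eta$. Otherwise, put
$$\hat g_{J,i}(p)=\frac{\partial H_J}{\partial y_i}(p,\mathbf 1)-pH_J(p,\mathbf 1)=\sum_S\mu_p(S)W(S)\tilde V(S)\big(I_S(i)-p\big)$$
and output
$$\phi_i=\sum_J\int_J\omega_J(p)\,\hat g_{J,i}(p)\,dp .$$
All $n$ outputs come from the gradient of the first circuit of Lemma 3.7 and the value of the second, at $y=\mathbf 1$. The cost is $n\Gamma\cdot\mathrm{poly}(m,q,\lambda)$, and Lemma 3.5 gives (a), (b) and (c).

For the error analysis, regard $\phi_i$ as defined for every choice of checkpoints. By Lemma 3.6 and (4), every $p\in J$ satisfies
$$\|\hat g_{J,i}(p)-g_i(p)\|_2\le8\sqrt\eta\,\|f\|+2\eta\|f\|\le10\sqrt\eta\,\|f\|.$$
Minkowski's inequality and $\int_J\omega_J\le2$ yield
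$$\Big\|\phi_i-\sum_J\int_J\omega_Jg_i\Big\|_2\le40\lambda\sqrt\eta\,\|f\|.$$
By Markov's inequality, the probability that this difference exceeds $\varepsilon\|f\|/2$ in absolute value for some $i$ is at most $6400\,n\lambda^2\eta/\varepsilon^2$. For large $C_0$, this bound and $2\lambda\eta$ are each at most $\varepsilon/4$, and the error in Lemma 3.3 is at most $\varepsilon\|f\|/2$. The algorithm thus fails with probability at most $\varepsilon/2$. ∎

Without checkpoints, the multipliers also give a faster exact algorithm.

**Proposition 3.8.** *All $n$ scores can be computed exactly and deterministically in $n^3\,\mathrm{poly}(m,q)$ operations, and in $n^2\,\mathrm{poly}(m,q,\log n)$ operations if $P$ is homogeneous.*

*Proof.* Use the single block $[n]$ and an exact multiplier. Let $F_k(y)=\sum_{|S|=k}V(S)\prod_{t\in S}y_t$. Then $F_0=K_{0,n+1}$ and $F_k=Y_1Z_1^{k-1}Y_2$, so $n$ multiplications give all the $F_k$. Put $c_k=k!(n-k-1)!/n!$ for $k<n$, and $c_n=0$. Formula (1) reads
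$$\mathrm{SHAP}_i=\sum_{k=1}^n(c_{k-1}+c_k)\frac{\partial F_k}{\partial y_i}(\mathbf 1)-\sum_{k=0}^nc_kF_k(\mathbf 1),$$
and one gradient evaluation gives the first sum for all $i$. ∎

## 4. The exponents of Theorem 3.1 are optimal

The Orthogonal Vectors problem asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. We assume the Strong Exponential Time Hypothesis (SETH) for bounded-error randomized algorithms. It implies that for every $\gamma>0$ there is $C$ such that this problem, with $d\le C\log N$, has no bounded-error algorithm running in time $O(N^{2-\gamma})$ (Impagliazzo et al., 2001; Williams, 2005).

**Theorem 4.1.** *Assume SETH. For every $\gamma\in(0,1)$ there is $C$ such that no bounded-error algorithm computes a given score $\mathrm{SHAP}_i$ to within $n^{-4}$ in $O(n^{2-\gamma})$ bit operations for alphabets of size at most $C\log n$. This holds even for $O(\log n)$-bounded instances whose model is a position-independent WA of size one with values in $\{0,1\}$.*

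The proof is in Appendix C. Consider $m=n^{o(1)}$, $\tau=O(\log n)$ and $\varepsilon=n^{-5}$. Under SETH, Theorems 3.1 and 4.1 determine the bit complexity as follows.

| Distribution | Bound on the alphabet size | Complexity |
|---|---|---|
| homogeneous | $n^{o(1)}$ | $n^{1+o(1)}$ |
| arbitrary | $o(\log n)$ | $n^{1+o(1)}$ |
| arbitrary | $\omega(\log n)$ and $n^{o(1)}$ | $n^{2\pm o(1)}$ |

The next result, proved in Appendix D, shows that near-linear bit complexity is impossible if scores must be output as exact fractions.

**Proposition 4.2.** *There are a fixed WA of size two and a fixed homogeneous chain on $\{0,1\}$ such that, for $w=1^n$, the reduced denominator of $\mathrm{SHAP}_1$ has $\Omega(n^2/\log n)$ bits.*

## 5. ALL-SHAP for disjoint DNFs and decision trees

A disjoint DNF is a disjunction of conjunctive clauses, no two of which can be satisfied together. Marzouk & de la Higuera (2024) reduce this class to WAs by adding up automata for the clauses. We use the same decomposition, but treat the clauses separately.

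**Corollary 5.1.** *Let $f$ be given by a disjoint DNF with $M$ clauses, or by a Boolean decision tree with $M$ leaves, on $n$ variables. Let $P$ be a Markovian distribution on $\{0,1\}^n$ with $\tau$-bit rational parameters. With probability at least $1-\varepsilon$, all $n$ scores can be computed to within $\varepsilon$ in $nM\cdot\mathrm{poly}(\tau,\log(nM/\varepsilon))$ bit operations.*

*Proof.* The accepting paths of a decision tree form a disjoint DNF, and a disjoint DNF is the sum of the indicators of its clauses. The indicator of a clause is computed with $m=1$: let $A_{t,\sigma}$ be $0$ if the clause forbids $x_t=\sigma$, and $1$ otherwise. Apply Theorem 3.1(b) to each clause with $q=2$ and accuracy $\varepsilon/(2M)$. Since (1) is linear in $f$, it remains to add the results. ∎

## 6. Conclusion

Under a Markovian distribution that is homogeneous or has a fixed alphabet, all SHAP scores of a weighted automaton can be computed to high precision in time near-linear in the length of the sequence. For general chains, and assuming SETH, the exponent passes from one to two at logarithmic alphabet size.

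The logarithmic factors in our bounds have large exponents, and we make no claim about practical running times. Two questions remain open: whether the checkpoints can be chosen deterministically, and what the exact exponent is for alphabets of size $C\log n$ with $C$ fixed.

## Appendix A. Proof of Lemma 3.5

For (c), a forward pass from each $s\in B$ gives all the matrices (2), and the circuit multiplies by them directly.

For (a) and (b), let $c$ be a middle position of $B$, and let $B^-$ and $B^+$ be the parts before and after it. Pairs within $B^-$ or within $B^+$ are handled recursively, which costs a factor $O(\log n)$. Pairs containing $c$ are handled directly, after one forward and one backward pass from $c$.

For $s<c<t$, we have $N_{s,t}=U_sU'_t$. Here $U_s$ is block row $w_s$ of $M_{s+1}\cdots M_c$, and $U'_t$ is block column $w_t$ of $M_{c+1}\cdots M_t$. All these matrices are obtained in $|B|\,\mathrm{poly}(m,q)$ operations, and
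$$\sum_{s\in B^-}\kappa_{s,t}\,x_sK_{s,t}=\Big(\sum_{s\in B^-}\frac{\kappa_{s,t}}{D_{s,t}}\,x_sU_s\Big)U'_t .$$
It therefore suffices to build a linear circuit that multiplies a scalar vector by the matrix $(\kappa_{s,t}/D_{s,t})_{s\in B^-,\,t\in B^+}$, and to use it $qm$ times.

### A.1 Homogeneous chains

Here $D_{s,t}=P_1^{\,t-s}[w_s,w_t]$. For each pair $(\sigma,\sigma')$, set to zero the input coordinates with $w_s\ne\sigma$, convolve with the sequence $k\mapsto1/P_1^k[\sigma,\sigma']$ for $1\le k<|B|$, and keep the outputs with $w_t=\sigma'$. The sum of the $q^2$ results is the exact product. The FFT gives (a).

### A.2 Arbitrary chains

Here $D_{s,t}=\langle u_s,v_t\rangle$ for the positive vectors
$$u_s(\sigma)=\Pr[X_c=\sigma\mid X_s=w_s],\qquad v_t(\sigma)=\Pr[X_t=w_t\mid X_c=\sigma].$$
We partition $B^-\times B^+$ into rectangles, that is, products of two sets. On each rectangle, a rescaling of the vectors puts all inner products in $[1/16,1]$, where the reciprocal is close to a polynomial.

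• **Profiles.** Put $a_s(\sigma)=\lfloor\log_2u_s(\sigma)\rfloor$ and $b_t(\sigma)=\lfloor\log_2v_t(\sigma)\rfloor$. For a vector $e$ of nonnegative integers indexed by $\Sigma$, let $\Psi(e)=\sum_\sigma2^{e(\sigma)}$. Call $e$ *admissible* if
$$\Psi(e)\ge2q>\Psi\big((e-1)_+\big),$$
where shifts and positive parts are taken coordinatewise. An admissible $e$ satisfies $\Psi(e)\le2\Psi((e-1)_+)<4q$. There are $\binom{4q}q\le16^q$ tuples of $q$ positive integers with sum at most $4q$. Hence there are at most $16^q$ admissible vectors, and they can be listed in $2^{O(q)}$ operations.

Fix a pair $(s,t)$, and let $e^\nu=(a_s+b_t-\nu)_+$ for $\nu\in\mathbb Z$. Then $e^{\nu+1}=(e^\nu-1)_+$. The sequence $\Psi(e^\nu)$ is nonincreasing, tends to $\infty$ as $\nu\to-\infty$, and equals $q$ for large $\nu$. So $e^\nu$ is admissible for exactly one $\nu$. We call this vector the *profile* of the pair.

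Now fix an admissible $e$. Since $\Psi(e)>q$, we can fix a symbol $\sigma_0$ with $e(\sigma_0)>0$. A pair has profile $e$ if and only if $e^\nu=e$ for $\nu=a_s(\sigma_0)+b_t(\sigma_0)-e(\sigma_0)$. This means that, for every $\sigma$,
$$a_s(\sigma)-a_s(\sigma_0)\le b_t(\sigma_0)-b_t(\sigma)+e(\sigma)-e(\sigma_0),\quad\text{with equality if }e(\sigma)>0.\tag{9}$$
For such a pair,
$$q\le\Psi(e)-q\le\sum_\sigma2^{a_s(\sigma)+b_t(\sigma)-\nu}\le\Psi(e)<4q .$$
Rounding the logarithms loses at most a factor $4$, so $q2^\nu\le D_{s,t}\le16q\,2^\nu$. Define
$$\bar u_s=2^{-a_s(\sigma_0)}u_s,\qquad\bar v_t=\frac{2^{e(\sigma_0)-b_t(\sigma_0)}}{16q}\,v_t .$$
Then $\langle\bar u_s,\bar v_t\rangle\in[1/16,1]$ for all pairs of profile $e$. Moreover, $1/D_{s,t}$ equals $1/\langle\bar u_s,\bar v_t\rangle$ times a factor depending only on $s$ and a factor depending only on $t$.

• **Rectangles.** Condition (9) is a conjunction of at most $2q$ inequalities of the form $\mathrm{key}(s)\le\mathrm{key}'(t)$. We partition its solutions recursively.

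A subproblem consists of a set of positions and a list of inequalities. Discard it if it does not meet both $B^-$ and $B^+$. If the list is empty, output its pairs as one rectangle. Otherwise, sort the positions by their keys for the last inequality, placing $B^-$ first in ties. A pair satisfies that inequality exactly when $s$ comes before $t$. Split the sorted list into a lower and an upper half, and make three recursive calls:

- one on each half, with the same inequalities;
- one on the lower elements of $B^-$ together with the upper elements of $B^+$, without the last inequality.

Every solution goes to exactly one call, and the third call creates no new solution. The output is therefore a partition of the solutions into rectangles.

Along a branch there are at most $\lceil\log_2n\rceil\le\lambda$ halvings and at most $2q$ removals. A subproblem containing a given position is determined by the sequence of these two kinds of step. So each position lies in at most $(\lambda+1)(2q+1)\binom{\lambda+2q}{2q}$ subproblems.

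• **Expansion.** For $x\in[1/16,1]$, the polynomial $\sum_{k<32\lambda}(1-x)^k$ approximates $1/x$ with relative error at most $(15/16)^{32\lambda}\le4^{-\lambda}$. Substituting $x=\langle\bar u_s,\bar v_t\rangle$ and expanding gives an expression
$$\sum_{\mathbf k}c_{\mathbf k}\,\bar u_s^{\mathbf k}\,\bar v_t^{\mathbf k}$$
over at most $\binom{32\lambda+q}q$ multi-indices $\mathbf k$, with explicit integer coefficients. Each term has rank one. On a rectangle, it is applied to a vector by a circuit of size linear in the number of positions involved.

Every pair lies in exactly one rectangle of one profile. Summing over rectangles and profiles thus gives the required circuit, with $|\kappa_{s,t}-1|\le4^{-\lambda}$. The cost per position is
$$2^{O(q)}\binom{\lambda+2q}{2q}\binom{32\lambda+q}q\,\mathrm{poly}(q,\lambda)=(2+\lambda/q)^{O(q)}\,\mathrm{poly}(\lambda),$$
by the bound $\binom Nk\le(3N/k)^k$. This proves (b). ∎

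## Appendix B. Proof of Theorem 3.1: bit operations

Fix a $\tau$-bounded instance. The letter $\Lambda$ stands for a polynomial in $m,q,\lambda,\tau$ that may change from one occurrence to the next. We show that fixed-point numbers with $\Lambda$ bits suffice. Arrange all sums as balanced trees. The multipliers and the circuits of Lemma 3.7 then have depth at most $\Lambda$ and size at most $2^\Lambda$.

• **Constants.** Each block of a product $M_{s+1}\cdots M_t$ is a combination of products of consecutive matrices of $A$, with nonnegative coefficients of sum at most one. Its entries are therefore at most $2^\tau$ in absolute value. In a forward or backward pass, the rounding error made at one step reaches the result multiplied by a single such product, so $\Lambda$ guard bits suffice. The same holds for products of the stochastic matrices $P_t$.

The divisors $D_{s,t}$, $P_1^k[\sigma,\sigma']$ and $\Pr[X_t=w_t]$, and the entries of $u_s$ and $v_t$, all lie in $[2^{-\tau},1]$, as one sees by conditioning on the last step. In Appendix A.2, we first replace $u_s$ and $v_t$ by dyadic vectors with entrywise relative error at most $4^{-\lambda}$, and then carry out the construction exactly on those vectors. This still gives $|\kappa_{s,t}-1|\le2^{-\lambda}$.

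The remaining constants are roots of unity and explicit rationals with $\Lambda$ bits. Hence all constants have modulus at most $2^\Lambda$. They can be computed to any prescribed polynomial number of bits, with $\Lambda$ bit operations for each operation counted earlier.

• **Gate values.** We claim that, with probability at least $1-\varepsilon/2$, all exact gate values at $y=\mathbf 1$ have modulus at most $2^\Lambda$.

A multiplier is a linear circuit of depth $\Lambda$ with constants bounded by $2^\Lambda$, so it increases magnitudes by a factor of at most $2^\Lambda$. Only $O(h)$ multipliers are used in series. This bounds the entries of $L_b$, $R_b$ and $G_b$, the terms $Y_1Z_1^{k-1}Y_2$ in (5), and the gates used to compute them.

The polynomials $p^k(1-p)^{k'}$ are bounded by one on $J$, so their coefficients under (7) are bounded by one. The gates inside an FFT product are bounded by $2^\Lambda$ whenever its inputs are. It remains to bound the coefficients of products of consecutive factors of (6).

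Such a product is either a single $C_b$ or, up to one factor $C$ at each end, of the form
$$R_{b-1}\,\big(Y_bT_bY_{b+1}\cdots T_{b'-1}Y_{b'}\big)\,L_{b'} .$$
A scalar entry of the middle factor is a sum $\sum_S\mu_p(S)W(S)\varphi(S)$ over subsets of $B_b\cup\dots\cup B_{b'-1}$, where $\varphi(S)$ is an entry of $\tilde K_{s,s_1}\cdots\tilde K_{s_k,t}$. As in Lemma 3.2, the product without tildes is a conditional expectation of a product of consecutive matrices of $A$, possibly with $\alpha$ and $\beta$ at its ends. Thus $|\varphi|\le\Phi:=2m^22^{3\tau}$.

By Lemma 3.6, the entry has second moment at most $25\Phi^2$ for every $p\in J$. By Parseval's identity on the unit circle, the expected sum of the squares of its coefficients is also at most $25\Phi^2$. There are at most $2\lambda(n+2)^2m^2$ such entries over all ranges. Markov's inequality and a union bound prove the claim.

• **Rounding.** Let $\Theta=2^\Lambda$ bound the circuit size and all gate values, and let $\Delta$ be the depth. Work with $k$ fractional bits, and give up on overflow. As long as errors are at most one, the error at a gate is at most $2\Theta+1$ times the largest error at its arguments, plus $O(2^{-k})$. So all errors are at most $\Theta^{O(\Delta)}2^{-k}$.

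In the reverse pass, the derivative of the output with respect to a gate is a sum of at most $2\Theta$ terms. Each term is the derivative with respect to a deeper gate, multiplied by one or by a gate value. By induction from the output, these derivatives are at most $\Theta^{O(\Delta)}$, and their errors are at most $\Theta^{O(\Delta)}2^{-k}$.

Hence $O(\Delta\log\Theta+\lambda)\le\Lambda$ bits on each side of the binary point make the total rounding error in each $\phi_i$ at most $\varepsilon$. Together with Section 3, the error is at most $\varepsilon(1+\|f\|)$ and the failure probability is at most $\varepsilon$. ∎

## Appendix C. Proof of Theorem 4.1

Take an instance of Orthogonal Vectors with $N$ large and $1\le d\le N$. Put $n=2N+1$, $c=N+1$ and $\theta=n^{-6}$. Index the two lists as $(a_s)_{1\le s<c}$ and $(b_t)_{c<t\le n}$.

Let $\Sigma=\{*,o,z\}\cup[d]$ and $w=*^n$. Let $f(x)=1$ if $x$ does not contain $z$, and $f(x)=0$ otherwise. This is a WA of size one.

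• **An auxiliary chain.** We first define a chain $Q$ in which some transitions have probability zero. It starts at $X_1=*$. Given $X_{t-1}=\sigma$, it chooses $X_t$ as follows.

1. It moves to $*$ with probability $\theta$ if $t>c$ and either $\sigma=z$, or $\sigma\in[d]$ with $b_t(\sigma)=1$. In all other cases it moves to $*$ with probability $\theta^3$, and we call this move *rare*.
2. If $t=c$, it moves to $z$ with probability $\theta$.
3. If $\sigma=*$ and $t\le c$, it moves to each $j\in[d]$ with $a_{t-1}(j)=1$ with probability $1/(2d)$.
4. With the remaining probability, it moves to $o$ if $\sigma=*$, and stays at $\sigma$ otherwise.

The sequence $w$ has positive probability, so $V$ is defined and Lemma 3.2 holds for $Q$. The symbol $z$ occurs in $X$ if and only if $X_c=z$. Hence $V(S\cup\{c\})=1$, and
$$\mathrm{SHAP}_c=\mathbb E_S\;Q(X_c=z\mid X_S=w_S),$$
where $S$ is the set of predecessors of $c$ in a random ordering.

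Let $s$ be the last element of $S\cup\{1\}$ before $c$, and let $t$ be the first element of $S$ after $c$. If $t$ does not exist, the conditional probability is $\theta$. Otherwise it is $Q_0/(Q_0+Q_1)$, where
$$Q_0=Q(X_c=z,\ X_t=*\mid X_s=*),\qquad Q_1=Q(X_c\ne z,\ X_t=*\mid X_s=*).$$
The step into $z$ has probability $\theta$, and the last step has probability at most $\theta$. Considering also the trajectories that stay at $z$ until time $t-1$, we get $\theta^2/2\le\theta^2(1-\theta)^n\le Q_0\le\theta^2$.

*Case 1: $a_s(j)=b_t(j)=1$ for some $j$.* The trajectory that moves to $j$ and stays there until time $t-1$ gives $Q_1\ge(1-2\theta)^n\theta/(2d)\ge\theta/(4d)$. The conditional probability is at most $4d\theta$.

*Case 2: $a_s$ and $b_t$ are orthogonal.* Consider a trajectory from $X_s=*$ with $X_c\ne z$ and no rare move. It goes either to $o$, where it stays, or to some $j$ with $a_s(j)=1$. It can leave $j$ only for $*$, at a time $t'$ with $b_{t'}(j)=1$, and it then moves to $o$ and stays there. Orthogonality gives $t'\ne t$, so $X_t\ne*$. Hence every trajectory counted in $Q_1$ makes a rare move, and $Q_1\le n\theta^3\le\theta^2/2$. The conditional probability is at least $1/2$.

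For a given pair $s<c<t$, put $k=t-s+1$. The event $S\cap[s,t]=\{s,t\}$ has probability $2/(k(k-1)(k-2))\ge2n^{-3}$. Under $Q$, the score is therefore at least $n^{-3}$ if an orthogonal pair exists, and at most $4d\theta\le4n^{-5}$ otherwise.

• **Making the chain positive.** Obtain $P$ by mixing the initial distribution and every transition of $Q$ with the uniform distribution on $\Sigma$, giving the latter weight $\theta^4$. By a step-by-step coupling, the two laws are within $n\theta^4$ in total variation. This holds both from the beginning and from any starting point $X_s=*$.

Each scalar $K_{s,t}$, $0\le s<t\le n+1$, is a conditional probability under one of these laws, and its conditioning event has $Q$-probability at least $\theta^3$. It therefore changes by at most $2n\theta^4/\theta^3=2n\theta$. By Lemma 3.2, each $V(S)$ is a product of at most $n+1$ such numbers in $[0,1]$. So the score changes by at most $4n(n+1)\theta\le8n^{-4}$.

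For large $n$, an estimate of $\mathrm{SHAP}_c$ under $P$ to within $n^{-4}$ thus decides whether an orthogonal pair exists. The instance is $O(\log n)$-bounded, has $q=d+3$, and is built in time $n\cdot\mathrm{poly}(d,\log n)$. The theorem follows. ∎

## Appendix D. Proof of Proposition 4.2

Let $f(x)=x_1$, which is computed by a WA of size two. Let $P_{init}(1)=3/4$, and let the chain repeat its last symbol with probability $3/4$. Then
$$\Pr[X_t=1]=\frac{1+2^{-t}}2,\qquad\Pr[X_t=1\mid X_1=1]=\frac{1+2^{1-t}}2 .$$
We have $V(S)=1$ if $1\in S$, and $V(\emptyset)=3/4$. If $\min S=t\ge2$, Bayes' rule gives $V(S)=\frac34+\frac3{4(2^t+1)}$. In a random ordering, the smallest predecessor of position $1$ equals $t$ with probability $1/(t(t-1))$. Therefore
$$\mathrm{SHAP}_1=\frac14-\frac34\sum_{t=2}^n\frac1{t(t-1)(2^t+1)}.\tag{10}$$

Let $n\ge6$, let $t$ be a prime in $(n/2,n]$, and put $d_t=(2^t+1)/3$. This is an odd integer. It is not divisible by $3$, because $9\mid2^t+1$ would force $3\mid t$.

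Let $p$ be a prime factor of $d_t$. The order of $2$ modulo $p$ divides $2t$, does not divide $t$, and is not $2$. It therefore equals $2t$, so $p>2t>n$. Moreover, $p\mid2^{t'}+1$ implies $t\mid t'$, which for $2\le t'\le n$ means $t'=t$. Thus $p$ divides the denominator of only one term of (10).

It follows that the numbers $d_t$ are pairwise coprime, and that each divides the reduced denominator of $\mathrm{SHAP}_1$. By the prime number theorem there are $\Omega(n/\log n)$ of them, and each has $\Omega(n)$ bits. ∎
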